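\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,euscript}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\sC}{\EuScript{C}}
\newcommand{\sH}{\EuScript{H}}
\newcommand{\sM}{\EuScript{M}}
\newcommand{\sV}{\EuScript{V}}
\newcommand{\Sch}{\mathscr{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\textbf{Sharp Rank Bounds for Spectrahedra\\ with Differential Constraints}}
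\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the Barvinok--Pataki rank bound can be improved for a quantum particle in $\bbR^m$. We consider density operators of Schwartz class under $n\geq 2$ consistent linear constraints, counting the normalization. The constraints are symmetric differential operators of order at most $d$, whose coefficients are polynomials or, more generally, real-analytic functions with polynomially bounded derivatives. On the line, for $d\geq 2$, there is always a solution of rank at most $\lfloor d/2\rfloor$, however large the finite number $n$ may be, and the rank needed in the worst case is exactly $\min\{\lfloor d/2\rfloor,\lfloor\sqrt{n-1}\rfloor\}$. In dimension two or more, an explicit example shows that one second-order constraint together with position moments can force rank $\lfloor\sqrt{n-1}\rfloor$, which is the most that any $n$ such constraints can force. For $d\leq 1$, a pure state suffices in every dimension. As an application, we obtain a sharp quantum analogue of Gauss quadrature for the position and momentum moments of a single mode.
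\end{abstract}

\tableofcontents

\section{Introduction}

Let $\sH=L^2(\bbR^m,\bbC)$ be the state space of a particle in $\bbR^m$. Let $\bA_1=\bI,\bA_2,\dots,\bA_n$ be observables and let $\beta_1=1,\beta_2,\dots,\beta_n$ be real numbers. The positive operators $\bP$ on $\sH$ with
\[
\Tr\bA_j\bP=\beta_j\quad\mbox{for } j=1,\dots,n
\]
form a \emph{spectrahedron} $\sC$. We ask for the least rank of an element of $\sC$, that is, for the number of pure states that must be mixed to reproduce the given expectations. Our observables are differential operators. These include the moments of position and momentum, currents, and Schr\"odinger Hamiltonians.

In finite dimensions, the standard answer is the Barvinok--Pataki bound \cite{barvinok1995,pataki1998}: over the complex field, every extreme point of $\sC$ has rank at most $\sqrt n$. A theorem of Au-Yeung and Poon \cite{auyeung1979} improves this to $\sqrt{n-1}$ for a suitably chosen point, provided the dimension is not too small (see \cite{barvinok2001} for the real case). Rank reduction of this kind has been applied to quantum marginal problems \cite{chen2012}.

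In infinite dimensions, Weis and Shirokov \cite{weis2021} bounded the dimensions of faces under finitely many, possibly unbounded, constraints. They deduced that pure states suffice to match the expectations of two positive operators. Waghmare and Panaretos \cite{waghmare2024} characterized the extreme points of spectrahedra in Hilbert space, derived the bound $\sqrt n$ \cite[Corollary 3.8]{waghmare2024}, and used it to simplify entropy minimization for a particle on an interval with prescribed moments \cite[Section 5.2]{waghmare2024}. That application is our starting point. The bounds above depend only on the number of constraints, whereas the observables of a particle act locally in space, and one may ask how much this locality is worth.

We answer this exactly for states of Schwartz class and finitely many differential constraints whose coefficients are real-analytic with polynomially bounded derivatives. On the line, half the order of the operators bounds the rank, independently of their number (with rank one for order below two). In particular, no finite list of such expectations of order at most three can certify that a state is mixed. In the plane, locality gives no improvement at all once operators of order two are allowed. The gain on the line is invisible to arguments that apply to every extreme point, since extreme points of rank $\sqrt n$ occur even for position moments.

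Related representability questions arise in density functional theory, where a density and a current are prescribed at every point \cite{lieb2013,tellgren2014}. Recent work on continuous-variable systems studies states which share all their moments \cite{isomoment} and the certification of particular states by finitely many moments \cite{certification}. We are not aware of an earlier determination of the rank needed for finitely many differential constraints. Our tools have classical origins. The upper bound combines the Lagrange identity \cite{coddington1955} with a Frenet-type equation and an oscillating correction in the spirit of Nash \cite{nash1954}. The planar example adapts the way Aharonov and Casher \cite{aharonov1979} count zero modes through the growth of entire functions. That magnetic ground states on surfaces can have arbitrarily large multiplicity is also known from \cite{cdv1993}.

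Section \ref{sec:background} fixes the classes of states and observables. Section \ref{sec:results} states the main theorem and proves its upper bounds, and Section \ref{sec:lower} constructs the matching examples. Section \ref{sec:applications} treats the truncated moment problem for one mode and returns to the particle in a box.

\section{Background and Notation}\label{sec:background}

Inner products are linear in the second argument, and $(f\otimes g)h=\langle g,h\rangle f$. We write $\Sch$ for the Schwartz space on $\bbR^m$, and $\Sch(\ell^2)$ and $\Sch(\bbC^r)$ for its vector-valued versions. To $\Psi=(\psi_j)_j\in\Sch(\ell^2)$ we associate the positive trace-class operator
\[
\bP_\Psi=\textstyle\sum_j\psi_j\otimes\psi_j .
\]
Such operators are called \emph{regular}. They form a convex cone, and those of trace one are the \emph{regular states}, or density operators of Schwartz class \cite{keyl2016}. If $\Psi\in\Sch(\bbC^r)$, then $\rank\bP_\Psi\leq r$. Throughout, $\gamma(x)=e^{-|x|^2/2}$. The products of $\gamma$ with polynomials are dense in $\Sch$.

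A function on $\bbR^m$ is \emph{admissible} if it is real-analytic and it and each of its derivatives grow at most polynomially. An \emph{observable of order at most $d$} is an operator $\bA=\sum_{|\alpha|\leq d}a_\alpha\partial^\alpha$ with admissible coefficients which is symmetric on $\Sch$. Its expectation is
\[
\Tr\bA\bP_\Psi=\sum_j\langle\psi_j,\bA\psi_j\rangle=\int\langle\Psi(x),\bA\Psi(x)\rangle\,dx .
\]
The series converges absolutely and depends only on the integral kernel of $\bP_\Psi$. We write $\bA\succeq0$ if $\langle\psi,\bA\psi\rangle\geq0$ on $\Sch$. By the Cauchy--Schwarz inequality for this form,
\begin{equation}\label{eq:kernel}
\bA\succeq0\ \mbox{ and }\ \Tr\bA\bP_\Psi=0\quad\Longrightarrow\quad\bA\Psi=0 .
\end{equation}

For $m=1$, let $\bD=-i\,d/dx$ be the momentum. An observable of order at most $2k+1$ can be written as
\begin{equation}\label{eq:normal}
\bA=\sum_{l=0}^k\bD^l\Big(f_l+\tfrac12(g_l\bD+\bD g_l)\Big)\bD^l
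\end{equation}
with real admissible $f_l,g_l$. Indeed, symmetry forces the coefficient of the highest power of $\bD$ to be real, and subtracting the corresponding term of \eqref{eq:normal} lowers the order. Consequently,
\begin{equation}\label{eq:form}
\Tr\bA\bP_\Psi=\sum_{l=0}^k\int\Big(f_l\|\Psi^{(l)}\|^2+g_l\im\langle\Psi^{(l)},\Psi^{(l+1)}\rangle\Big)dx .
\end{equation}

We use two standard facts about $\bbR^n$: a convex set has the same interior as its closure, and an absolutely convergent countable convex combination of points lies in their convex hull. We also use the following result.

\begin{theorem}[Au-Yeung and Poon \cite{auyeung1979}]\label{thm:ayp}
Let $r\geq1$, $N\geq r+2$ and $p<(r+1)^2$. For Hermitian matrices $H_1,\dots,H_p\in\bbC^{N\times N}$, the set
\[
\{(\Tr H_jX)_{j=1}^p: X\succeq0,\ \Tr X=1,\ \rank X\leq r\}
\]
is convex.
\end{theorem}

\section{Problem Statement and Results}\label{sec:results}

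Let $\bA_1,\dots,\bA_n$ be observables of order at most $d$ on $\bbR^m$ and let $\beta\in\bbR^n$, with $(\bA_1,\beta_1)=(\bI,1)$. Consider
\begin{equation}\label{eq:C}
\sC=\{\bP\mbox{ regular}:\Tr\bA_j\bP=\beta_j\mbox{ for }j=1,\dots,n\}.
\end{equation}
Let $R(m,d,n)$ be the least integer such that every nonempty set of this form contains an operator of rank at most $R(m,d,n)$.

The same number results if we require that operator to be extreme. Indeed, if $\bP\in\sC$ has finite rank, then the elements of $\sC$ with range inside that of $\bP$ form a compact face of $\sC$, and this face has an extreme point.

\begin{theorem}[Optimal Rank Bound]\label{thm:main}
For $m\geq1$, $d\geq0$ and $n\geq2$,
\[
R(m,d,n)=
\begin{cases}
1 & \mbox{if } d\leq1,\\
\min\big\{\lfloor d/2\rfloor,\lfloor\sqrt{n-1}\rfloor\big\} & \mbox{if } d\geq2\mbox{ and }m=1,\\
\lfloor\sqrt{n-1}\rfloor & \mbox{if } d\geq2\mbox{ and }m\geq2 .
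\end{cases}
\]
For $d\geq2$, there are constraints with polynomial coefficients for which the only element of $\sC$ is a normalized projection of rank $R(m,d,n)$.
\end{theorem}

The rest of this section proves the upper bounds. We begin with the one that makes no use of locality.

\begin{lemma}\label{lem:count}
If $n\geq2$, a nonempty $\sC$ contains an operator of rank at most $r=\lfloor\sqrt{n-1}\rfloor$.
\end{lemma}
\begin{proof}
The vector $\beta$ is a countable, and hence a finite, convex combination of vectors $(\langle\psi,\bA_j\psi\rangle)_j$ with $\psi\in\Sch$ of unit norm. Choose a finite-dimensional subspace of $\Sch$, of dimension at least $r+2$, which contains these finitely many $\psi$. Since $n-1<(r+1)^2$, Theorem \ref{thm:ayp} applies to the compressions of $\bA_2,\dots,\bA_n$ to this subspace and gives the required operator.
\end{proof}

From now on in this section, $\sC$ is nonempty. Discarding redundant constraints, we may take the $\bA_j$ to be linearly independent. Define the moment map and the moment cone by
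\[
\mu(\Psi)=(\Tr\bA_j\bP_\Psi)_{j=1}^n,\qquad \sM=\{\mu(\Psi):\Psi\in\Sch(\ell^2)\}.
\]
The cone $\sM$ is convex and contains $\beta$. The argument depends on whether $\beta$ is an interior point.

\subsection{Boundary Moments and the Lagrange Identity}

\begin{lemma}\label{lem:boundary}
If $\beta$ is not interior to $\sM$, there is a nonzero observable $\bA\succeq0$ of order at most $d$ such that $\bA\Psi=0$ whenever $\bP_\Psi\in\sC$.
\end{lemma}
\begin{proof}
There is a nonzero $c\in\bbR^n$ with $c\cdot y\geq c\cdot\beta$ for all $y\in\sM$. Taking $y=0$ and $y=2\beta$ gives $c\cdot\beta=0$. Put $\bA=\sum_jc_j\bA_j$ and apply \eqref{eq:kernel}.
\end{proof}

On the line, $\Psi$ therefore solves an ordinary differential equation. The equation may have singular points, so we bound the rank between consecutive singular points and then join the pieces.

\begin{theorem}[Gluing]\label{thm:gluing}
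Let $m=1$ and $k\geq1$. Let $\bA$ be a nonzero observable of order at most $2k+1$, and let $\Psi\in\Sch(\ell^2)$ satisfy $\bA\Psi=0$. Then there is $\Phi\in\Sch(\bbC^k)$ with
\[
\langle\Phi^{(s)}(x),\Phi^{(t)}(x)\rangle=\langle\Psi^{(s)}(x),\Psi^{(t)}(x)\rangle\quad\mbox{for all }s,t\geq0\mbox{ and }x\in\bbR .
\]
In particular, $\bP_\Phi$ and $\bP_\Psi$ assign the same expectation to every observable.
\end{theorem}
\begin{proof}
Write $\bA=\sum_{l=0}^e a_l\,(d/dx)^l$ with $a_e\not\equiv0$. By analyticity, $a_e$ has finitely many zeros in each bounded interval. If $e=0$, then $\Psi=0$ and there is nothing to prove. Otherwise, define
\[
[u,v]=\sum_{l=1}^e\sum_{s=0}^{l-1}(-1)^s(a_l\bar u)^{(s)}v^{(l-1-s)} .
\]
Because $\bA$ equals its formal adjoint, differentiation gives the Lagrange identity $[u,v]'=\bar u\,\bA v-\overline{\bA u}\,v$. For Schwartz solutions $u,v$ of $\bA u=\bA v=0$, the function $[u,v]$ is thus constant. It tends to zero at infinity, so it vanishes.

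Let $J$ be a connected component of $\{a_e\neq0\}$ and fix $x_0\in J$. The number $[u,v](x_0)$ is a sesquilinear form in the jets $(u^{(s)}(x_0))_{s<e}$ and $(v^{(t)}(x_0))_{t<e}$. The $(s,t)$ entry of its matrix is $0$ for $s+t\geq e$ and $(-1)^sa_e(x_0)$ for $s+t=e-1$, so the form is nondegenerate on $\bbC^e$. It vanishes identically on the span of the jets of the components $\psi_j$. That span lies in its own orthogonal space for the form, so its dimension is at most $\lfloor e/2\rfloor\leq k$. Since row rank equals column rank,
\[
W_J=\Span\{\Psi^{(s)}(x_0):0\leq s<e\}\subset\ell^2
\]
has dimension at most $k$.

If $w\perp W_J$, then $\langle w,\Psi\rangle$ solves $\bA u=0$ with zero initial data at $x_0$, and so vanishes on $J$. Hence $\Psi$ and all its derivatives take values in $W_J$ on the closure $\bar J$.

The components $J$ are ordered like an interval of integers, and consecutive ones share an endpoint. Starting from one of them and moving in both directions, choose linear isometries $U_J:W_J\to\bbC^k$ such that $U_J=U_{J'}$ on $W_J\cap W_{J'}$ for consecutive $J,J'$. Each step is possible because $\dim W_{J'}\leq k$. Put $\Phi=U_J\Psi$ on $\bar J$. At a shared endpoint, all derivatives of $\Psi$ lie in $W_J\cap W_{J'}$, so the one-sided derivatives of $\Phi$ agree. Thus $\Phi$ is smooth and satisfies the stated identities. Taking $s=t$ shows that it is a Schwartz function.
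\end{proof}

\subsection{Interior Moments and Oscillating Corrections}

When $\beta$ is interior, we reproduce all moment vectors $y$ in a closed ball $B$ around $\beta$ approximately and continuously. A fixed point argument then removes the error.

Call a family of functions $(h_y)_{y\in B}$ \emph{tame} if every $\partial_x^\alpha h_y(x)$ is jointly continuous in $(x,y)$ and is bounded by a polynomial in $|x|$ that does not depend on $y$. Tame families are closed under sums, products, conjugation and differentiation, and for $m=1$ under integration from $0$. If $h_y$ is real and tame, then $e^{ih_y}$ is tame. If in addition $h_y$ is bounded below by a positive constant, then $1/h_y$ and $\sqrt{h_y}$ are tame.

Suppose that $u_y/\gamma$ and $v_y/\gamma$ are tame and that $\bA$ is an observable. Then $\langle u_y,\bA v_y\rangle$ is continuous in $y$ by dominated convergence. Moreover, for distinct $\omega,\omega'\in\bbR^m$,
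\begin{equation}\label{eq:osc}
\lim_{\xi\to\infty}\ \sup_{y\in B}\ \big|\langle e^{i\xi\omega\cdot x}u_y,\bA(e^{i\xi\omega'\cdot x}v_y)\rangle\big|=0 .
\end{equation}
To see this, expand the inner product as a finite sum of terms $\xi^l\int e^{i\xi(\omega'-\omega)\cdot x}\gamma^2h_y\,dx$ with $h_y$ tame, and integrate by parts $l+1$ times.

\begin{lemma}\label{lem:interior}
Suppose that $\beta$ is interior to $\sM$, and let $\Psi_*$ be $\gamma$ times a finite tuple of polynomials. There are $\epsilon>0$ and a closed ball $B$ of positive radius around $\beta$ such that the following hold.
\begin{enumerate}
\item There are finite tuples $\Psi_y$, for $y\in B$, whose first components are $\epsilon\Psi_*$, such that $\mu(\Psi_y)=y$ and $\Psi_y/\gamma$ is tame.
\item Suppose that $\Phi_{y,\xi}\in\Sch(\bbC^r)$, that $y\mapsto\mu(\Phi_{y,\xi})$ is continuous for each $\xi$, and that $\mu(\Phi_{y,\xi})\to y$ uniformly on $B$ as $\xi\to\infty$. Then $\sC$ contains an operator of rank at most $r$.
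\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sM_0$ consist of the vectors $\mu(\Psi)$ for which $\Psi/\gamma$ is a finite tuple of polynomials. It is convex and dense in $\sM$, so it has the same interior. For small $\epsilon>0$, the point $\beta-\epsilon^2\mu(\Psi_*)$ is therefore interior to a simplex with vertices $\mu(\Theta_0),\dots,\mu(\Theta_n)$, where each $\Theta_i/\gamma$ is a finite tuple of polynomials. For $y$ in a small ball $B$ around $\beta$, the barycentric coordinates $t_i(y)$ of $y-\epsilon^2\mu(\Psi_*)$ are positive. The concatenation
\[
\Psi_y=\big(\epsilon\Psi_*,\sqrt{t_0(y)}\,\Theta_0,\dots,\sqrt{t_n(y)}\,\Theta_n\big)
\]
satisfies (1).

For (2), take $\xi$ so large that $y\mapsto\beta+y-\mu(\Phi_{y,\xi})$ maps $B$ into itself. Brouwer's theorem gives a fixed point, and at that point $\mu(\Phi_{y,\xi})=\beta$.
\end{proof}

\begin{theorem}[Rank Reduction on the Line]\label{thm:line}
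Let $m=1$, $k\geq1$ and $d\leq2k+1$. For every finite $n$, a nonempty $\sC$ as in \eqref{eq:C} contains an operator of rank at most $k$.
\end{theorem}
\begin{proof}
If $\beta$ is not interior to $\sM$, combine Lemma \ref{lem:boundary} with Theorem \ref{thm:gluing}. Otherwise, apply Lemma \ref{lem:interior} with $\Psi_*=\gamma\cdot(1,x,\dots,x^k)$. We write $\Psi=\Psi_y$ and suppress the dependence on $y$. The plan is to match all terms of \eqref{eq:form} with $l<k$ by a curve in $\bbC^k$, and to supply the missing part of the term $l=k$ by a small, fast oscillation.

\medskip\noindent\emph{Step 1: Nondegeneracy.}
For $j\in\{k,k+1\}$, let $G_j(x)$ be the Gram matrix of $\Psi(x),\dots,\Psi^{(j-1)}(x)$. It dominates the Gram matrix formed from the first $j$ components $\epsilon\gamma\cdot(1,\dots,x^{j-1})$ alone. The Wronskian of these components is $(\epsilon\gamma)^j\prod_{s<j}s!$. Therefore
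\[
\det G_j=\gamma^{2j}p_j,\qquad p_j\mbox{ tame},\qquad p_j\geq\epsilon^{2j}.
\]
At each $x$, decompose
\[
\Psi^{(k)}=\sum_{s<k}c_s\Psi^{(s)}+\Psi^\perp,\qquad \Psi^\perp\perp\Psi,\dots,\Psi^{(k-1)} .
\]
The $c_s$ are tame by Cramer's rule, and
\begin{equation}\label{eq:nu}
\nu:=\|\Psi^\perp\|^2=\frac{\det G_{k+1}}{\det G_k}=\gamma^2\,\frac{p_{k+1}}{p_k}.
\end{equation}

\medskip\noindent\emph{Step 2: A curve in $\bbC^k$.}
Let $\Phi:\bbR\to\bbC^k$ solve the linear equation
\begin{equation}\label{eq:frenet}
\Phi^{(k)}=\sum_{s<k}c_s\Phi^{(s)},
\end{equation}
with $\Phi(0),\dots,\Phi^{(k-1)}(0)$ equal to the columns of $G_k(0)^{1/2}$. Let $X$ and $Y$ be the matrices with columns $\Psi,\dots,\Psi^{(k-1)}$ and $\Phi,\dots,\Phi^{(k-1)}$, respectively. If $C$ is the companion matrix of \eqref{eq:frenet}, then
\[
X'=XC+[0,\dots,0,\Psi^\perp],\qquad Y'=YC,\qquad X^*\Psi^\perp=0 .
\]
Both $X^*X$ and $Y^*Y$ thus solve $G'=C^*G+GC$, and they agree at $0$. It follows that $X^*X=Y^*Y=G_k$, and then that $X^*X'=G_kC=Y^*Y'$. Since also $\|\Phi^{(k)}\|^2=c^*G_kc$ for $c=(c_s)_{s<k}$, we obtain
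\begin{equation}\label{eq:match}
\begin{aligned}
\langle\Phi^{(s)},\Phi^{(t)}\rangle&=\langle\Psi^{(s)},\Psi^{(t)}\rangle\quad\mbox{for }s\leq k-1,\ t\leq k,\\
\|\Phi^{(k)}\|^2&=\|\Psi^{(k)}\|^2-\nu .
\end{aligned}
\end{equation}

By \eqref{eq:match}, $\|\Phi^{(s)}\|/\gamma$ is polynomially bounded, uniformly in $y$, for $s<k$. Differentiating \eqref{eq:frenet} extends this to all $s$. Solutions of linear equations depend continuously on parameters, so $\Phi/\gamma$ is tame. Put
\[
\eta=\im\langle\Psi^{(k)},\Psi^{(k+1)}\rangle-\im\langle\Phi^{(k)},\Phi^{(k+1)}\rangle ,
\]
so that $\eta/\gamma^2$ is tame. For every $\bA$ as in \eqref{eq:normal}, equations \eqref{eq:form} and \eqref{eq:match} give
\begin{equation}\label{eq:defect}
\Tr\bA\bP_\Psi-\Tr\bA\bP_\Phi=\int(f_k\nu+g_k\eta)\,dx .
\end{equation}

\medskip\noindent\emph{Step 3: The correction.}
Define
\[
\theta(x)=\frac1{2k+1}\int_0^x\frac{\eta}{\nu},\qquad v=\sqrt\nu\,e^{i\theta},\qquad \chi_\xi=\sqrt2\,\xi^{-k}\,v\cos(\xi x).
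\]
By \eqref{eq:nu} and the lower bounds on $p_k$ and $p_{k+1}$, the families $\theta$ and $v/\gamma$ are tame. They satisfy $|v|^2=\nu$ and $(2k+1)\im(\bar vv')=\eta$.

Conjugation by $e^{i\xi x}$ replaces $\bD$ with $\bD+\xi$ in \eqref{eq:normal}. Collecting powers of $\xi$ gives
\[
e^{-i\xi x}\bA e^{i\xi x}=\xi^{2k+1}g_k+\xi^{2k}\Big(f_k+\tfrac{2k+1}{2}(g_k\bD+\bD g_k)\Big)+\mbox{lower powers of }\xi .
\]
Now $\chi_\xi=2^{-1/2}\xi^{-k}(e^{i\xi x}v+e^{-i\xi x}v)$. In $\langle\chi_\xi,\bA\chi_\xi\rangle$, the mixed terms tend to zero by \eqref{eq:osc}, and the contributions of $(\pm\xi)^{2k+1}g_k$ cancel. Hence, uniformly in $y$,
\[
\langle\chi_\xi,\bA\chi_\xi\rangle\longrightarrow\int\Big(f_k|v|^2+(2k+1)g_k\im(\bar vv')\Big)dx=\int(f_k\nu+g_k\eta)\,dx .
\]

Let $\Phi_{y,\xi}\in\Sch(\bbC^k)$ be obtained by adding $\chi_\xi$ to the first component of $\Phi$. The cross terms between that component and $\chi_\xi$ also tend to zero by \eqref{eq:osc}. Comparing with \eqref{eq:defect} for $\bA=\bA_1,\dots,\bA_n$, we find that $\mu(\Phi_{y,\xi})\to\mu(\Psi_y)=y$ uniformly on $B$. For fixed $\xi$, the family $\Phi_{y,\xi}/\gamma$ is tame, so $\mu(\Phi_{y,\xi})$ is continuous in $y$. Lemma \ref{lem:interior}(2) completes the proof.
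\end{proof}

\begin{remark}
The number of constraints must be finite. The expectations of all observables of order at most $2k$ determine the functions $\langle\Psi^{(s)},\Psi^{(t)}\rangle$ for $s,t\leq k$, because they determine the integrals of these functions against every polynomial times $\gamma$. For $\Psi$ proportional to $\gamma\cdot(1,x,\dots,x^k)$, this Gram matrix has rank $k+1$. No regular state of rank at most $k$ has the same expectations.
\end{remark}

\subsection{Constraints of First Order}

\begin{theorem}\label{thm:first}
Let $m\geq1$ and $d\leq1$. A nonempty $\sC$ as in \eqref{eq:C} contains a pure state.
\end{theorem}
\begin{proof}
With $\bD_j=-i\partial_j$, an observable of order at most one has the form $\bA=f+\frac12\sum_j(g_j\bD_j+\bD_jg_j)$ with real admissible $f,g_j$. For $u\in\Sch$ and $\zeta\in\bbR^m$,
\begin{equation}\label{eq:boost}
\langle e^{i\zeta\cdot x}u,\bA(e^{i\zeta\cdot x}u)\rangle=\langle u,\bA u\rangle+\sum_j\zeta_j\int g_j|u|^2dx .
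\end{equation}
If $\bA\succeq0$, this forces every $g_j$ to vanish. A nonzero such $\bA$ is then multiplication by a nonzero analytic function, and $\bA\Psi=0$ implies $\Psi=0$. By Lemma \ref{lem:boundary}, $\beta$ is interior to $\sM$.

Apply Lemma \ref{lem:interior} with $\Psi_*=\gamma$, and write $\im\langle\Psi_y,\partial_j\Psi_y\rangle=\gamma^2q_j$. The $q_j$ are tame, and so is $\|\Psi_y(x)\|/\gamma(x)$, since its square is tame and at least $\epsilon^2$. Set
\[
\phi_{y,\xi}(x)=\|\Psi_y(x)\|+\frac{\gamma}{2\sqrt\xi}\sum_{j=1}^m\Big((1+q_j)e^{i\xi x_j}+(1-q_j)e^{-i\xi x_j}\Big).
\]
The first summand is real, so it contributes only $\int f\|\Psi_y\|^2$ to the expectation of $\bA$. By \eqref{eq:osc}, \eqref{eq:boost} and the identity $(1+q)^2-(1-q)^2=4q$,
\[
\langle\phi_{y,\xi},\bA\phi_{y,\xi}\rangle\longrightarrow\int\Big(f\|\Psi_y\|^2+\sum_jg_j\gamma^2q_j\Big)dx=\Tr\bA\bP_{\Psi_y}
\]
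uniformly in $y$. Now apply Lemma \ref{lem:interior}(2) with $r=1$.
\end{proof}

\section{Degenerate Ground States and Lower Bounds}\label{sec:lower}

Both lower bounds use a familiar device from semi-definite programming. One constraint confines the state to a subspace, and the others determine it there.

\begin{lemma}\label{lem:pin}
Let $\bA_0\succeq0$ be an observable whose kernel $E$ in $\Sch$ has finite dimension $r\geq1$. Let $\sV$ be a real vector space of observables which contains $\bI$ and whose compressions to $E$ give all self-adjoint operators on $E$. For every state $\bQ$ with range in $E$, there are $r^2+1$ constraints, given by $\bA_0$ and by elements of $\sV$ including $\bI$, for which $\sC=\{\bQ\}$.
\end{lemma}
\begin{proof}
Choose $\bA_1=\bI,\bA_2,\dots,\bA_{r^2}\in\sV$ whose compressions form a basis of the self-adjoint operators on $E$. Impose $\Tr\bA_j\bP=\Tr\bA_j\bQ$ for $0\leq j\leq r^2$. By \eqref{eq:kernel}, the constraint $j=0$ puts the range of $\bP$ in $E$. The remaining constraints then give $\bP=\bQ$.
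\end{proof}

\begin{theorem}[Lower Bound on the Line]\label{thm:lower1}
Let $m=1$ and $r\geq1$. There are $r^2+1$ constraints, given by polynomials in $x$ and $\bD$ of total degree at most $2r$, for which $\sC$ consists of a single normalized projection of rank $r$.
\end{theorem}
\begin{proof}
Let $\ba=x+d/dx$ and $\bA_0=(\ba^*)^r\ba^r$. Since $\ba(\gamma u)=\gamma u'$, the kernel $E$ of $\bA_0$ in $\Sch$ is spanned by the Hermite functions $h_0,\dots,h_{r-1}$. These satisfy $\ba h_0=0$ and $\ba h_j=\sqrt{2j}\,h_{j-1}$.

We claim that the $r^2$ forms $\langle\ba^su,\ba^tv\rangle$, for $0\leq s,t<r$, are linearly independent on $E$. Given a nontrivial linear combination, choose $(s,t)$ with nonzero coefficient and with $s+t$ minimal. On $(u,v)=(h_s,h_t)$, the form with indices $(s',t')$ vanishes unless $s'\leq s$ and $t'\leq t$. Only the term $(s,t)$ survives, and it is nonzero.

The compressions of the operators $(\ba^*)^s\ba^t$ thus span all operators on $E$. Apply Lemma \ref{lem:pin} to the real span of their real and imaginary parts, with $\bQ$ the normalized projection onto $E$.
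\end{proof}

In the plane, an operator of order two is enough to cut out a subspace of any finite dimension. Position moments then determine a state on that subspace.

\begin{theorem}[Lower Bound in Higher Dimensions]\label{thm:lower2}
Let $m\geq2$ and $r\geq1$. There are $r^2+1$ constraints for which $\sC$ consists of a single normalized projection of rank $r$. One of them is an observable of order two with polynomial coefficients, and the others are multiplications by real polynomials.
\end{theorem}
\begin{proof}
First let $m=2$ and write $w=x_1+ix_2$. The map
\[
z=we^{|w|^2}
\]
is a bijection of $\bbC$ with Jacobian $(1+2|w|^2)e^{2|w|^2}>0$, so it is a diffeomorphism. For the vector field $L=(1+|w|^2)\partial_{\bar w}-w^2\partial_w$, direct computation gives
\[
Lz=0,\qquad L\bar z=(1+2|w|^2)e^{|w|^2},\qquad L|w|^2=w .
\]
In particular, $L$ is a positive function times $\partial_{\bar z}$. Put
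\[
\bB=L+(r-\tfrac12)w,\qquad \bA_0=\bB^*\bB,\qquad g=e^{-(r-\frac12)|w|^2}.
\]
Then $\bA_0\succeq0$ has order two and polynomial coefficients, and $\bB(gu)=g\,Lu$ for smooth $u$.

A Schwartz function $\psi$ therefore lies in the kernel of $\bA_0$ exactly when $\psi=gF(z)$ with $F$ entire. As $\psi$ is bounded,
\[
|F(z)|\leq\|\psi\|_\infty\, e^{(r-\frac12)|w|^2}\leq\|\psi\|_\infty|z|^{r-\frac12}\quad\mbox{for }|w|\geq1 .
\]
By Liouville's theorem, $F$ is a polynomial of degree less than $r$. Conversely,
\[
u_s=gz^s=w^se^{-(r-\frac12-s)|w|^2}
\]
is a Schwartz function for $0\leq s<r$. So the kernel is $E=\Span\{u_0,\dots,u_{r-1}\}$, which has dimension $r$.

Let $\sV$ consist of the multiplications by real polynomials. Suppose that their compressions do not give all self-adjoint operators on $E$. Then there is a nonzero Hermitian matrix $(c_{st})$ such that all moments of $h=\sum_{s,t}c_{st}\bar u_su_t$ vanish. Since $h$ has Gaussian decay, its Fourier transform is entire, and it vanishes to infinite order at the origin. Hence $h=0$, which means that $\sum_{s,t}c_{st}\bar z^sz^t=0$ on $\bbC$. This forces $(c_{st})=0$, a contradiction. Lemma \ref{lem:pin} now applies.

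For $m>2$, add $\sum_{j=3}^m(x_j+\partial_j)^*(x_j+\partial_j)$ to $\bA_0$. The kernel is then spanned by the functions $u_s\,e^{-(x_3^2+\dots+x_m^2)/2}$, and the preceding paragraph applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Lemma \ref{lem:count}, Theorem \ref{thm:line} with $k=\lfloor d/2\rfloor$, and Theorem \ref{thm:first}. The bound $R\geq1$ is trivial. For $d\geq2$, let $r$ be the asserted value of $R(m,d,n)$. Then $r^2+1\leq n$, and $2r\leq d$ if $m=1$. Use Theorem \ref{thm:lower1} or Theorem \ref{thm:lower2}, repeating a constraint if necessary to obtain $n$ of them.
\end{proof}

The planar obstruction is not confined to the boundary of the moment cone.

\begin{corollary}[Stability]
Let $m=2$ and $r\geq2$. There are $r^2+2$ constraints of order at most two, with $\beta$ interior to $\sM$, for which every element of $\sC$ has rank at least $r$.
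\end{corollary}
\begin{proof}
Keep the notation of Theorem \ref{thm:lower2}. Take as observables $\bI$, $\bA_0$, and $r^2$ functions $f_j$, each a real polynomial times $\gamma$, whose compressions form a basis of the self-adjoint operators on $E$. The moment argument above shows that such $f_j$ exist. Let $\bQ$ be the normalized projection onto $E$, and let $\beta^0$ be its moment vector. The observables are linearly independent, so the convex cone $\sM$ has nonempty interior. Hence $\beta^0$ is a limit of interior points, which we may rescale to have first coordinate $1$.

It suffices to rule out a sequence $\Psi_i\in\Sch(\bbC^{r-1})$ with $\mu(\Psi_i)\to\beta^0$. Such a sequence is bounded in $L^2$, and $\bB\Psi_i\to0$ in $L^2$. Since $\bB$ is elliptic, the sequence is bounded in $H^1_{\mathrm{loc}}$. By Rellich's theorem, a subsequence converges in $L^2_{\mathrm{loc}}$ to some $\Psi\in L^2(\bbR^2,\bbC^{r-1})$ with $\bB\Psi=0$.

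By Weyl's lemma, each component of $\Psi$ is $gF(z)$ with $F$ entire. The functions $gz^s$ are orthogonal on every circle centred at the origin, and they are not square-integrable for $s\geq r$. Thus the components of $\Psi$ lie in $E$. Because the $f_j$ vanish at infinity, their expectations pass to the limit. This gives $\bP_\Psi=\bQ$, contradicting $\rank\bP_\Psi\leq r-1$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Gauss Quadrature for a Single Mode}

Classical Gauss quadrature reproduces the moments of a probability measure on $\bbR$ up to degree $2k+1$ with at most $k+1$ point masses. For a quantum particle, $k$ pure states reproduce all joint moments of position and momentum up to the same degree, provided $k\geq1$.

\begin{corollary}
Let $d\geq2$. For every regular state $\bP$ on $L^2(\bbR)$, there is a regular state $\bQ$ of rank at most $\lfloor d/2\rfloor$ with
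\[
\Tr x^s\bD^t\bQ=\Tr x^s\bD^t\bP\quad\mbox{whenever }s+t\leq d .
\]
The number $\lfloor d/2\rfloor$ cannot be lowered. The same rank suffices to match any finite set of moments with $t\leq d$, with no restriction on $s$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:line} to the real and imaginary parts of the operators $x^s\bD^t$. For sharpness, use Theorem \ref{thm:lower1} with $r=\lfloor d/2\rfloor$. By the commutation relation, its observables are linear combinations of the $x^s\bD^t$ with $s+t\leq d$.
\end{proof}

For comparison, the moments with $s\leq M$ and $t\leq d$ amount to $(M+1)(d+1)$ real constraints. The bound $\sqrt n$ is then $\sqrt{(M+1)(d+1)}$, which grows with $M$.

\subsection{Minimum Entropy and the Particle in a Box}

The von Neumann entropy of a state of rank $r$ is at most $\log r$, with equality for a normalized projection. By Theorem \ref{thm:main}, the largest possible value of $\inf_{\bP\in\sC}(-\Tr\bP\log\bP)$, over nonempty sets \eqref{eq:C} with given $m$, $d$ and $n\geq2$, is therefore exactly $\log R(m,d,n)$.

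The upper bound on the line also holds on $[0,1]$, the interval used in \cite[Section 5.2]{waghmare2024}. There we call $\bP_\Psi$ regular if $\Psi:[0,1]\to\ell^2$ is smooth and vanishes to infinite order at both endpoints.

\begin{corollary}
Consider finitely many formally symmetric differential operators on $[0,1]$, of order at most $d$ and with polynomial coefficients. Their expectations in any regular state are reproduced by a regular state of rank at most $\max\{1,\lfloor d/2\rfloor\}$.
\end{corollary}
\begin{proof}
Let $u(x)=\frac12+\frac1\pi\arctan x$. The unitary map $\psi\mapsto\sqrt{u'}\,(\psi\circ u)$ carries the regular states on $[0,1]$ onto those on $\bbR$. It turns polynomials in $u$ into admissible functions, and it turns $d/du$ into $\pi\big((1+x^2)\,d/dx+x\big)$. Theorem \ref{thm:line} applies.
\end{proof}

The example in \cite{waghmare2024} prescribes only position moments, which is the elementary case $d=0$. There the square root of the position density of any feasible state is a feasible pure state in $L^2[0,1]$, so the minimum entropy is zero. Even in that case, the bound of \cite{waghmare2024} cannot be improved as a statement about \emph{all} extreme points.

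\begin{example}[Extreme Points of Maximal Rank]
Let $n=r^2$ and take the observables $1,u,\dots,u^{n-1}$ on $[0,1]$. Choose unit vectors $v_1,\dots,v_n\in\bbC^r$ such that the $v_i\otimes v_i$ form a basis of the Hermitian matrices. Choose smooth bumps $b_1,\dots,b_n$ of unit $L^2$ norm, with disjoint supports near distinct points of $(0,1)$. If the supports are small enough, the matrix $V_{ji}=\int u^j|b_i|^2du$ is close to a Vandermonde matrix, and so is invertible.

Put $\Psi=n^{-1/2}\sum_ib_iv_i$ and prescribe the moments of the rank $r$ state $\bP_\Psi$. Suppose that $\bP_\Psi\pm\mathbf H$ are both feasible. Positivity forces $\mathbf H=\sum_{s,t}X_{ts}\,\psi_s\otimes\psi_t$ for a Hermitian matrix $X$, and the constraints read
\[
\sum_iV_{ji}\langle v_i,Xv_i\rangle=0\quad\mbox{for }0\leq j<n .
\]
Hence $X=0$, and $\bP_\Psi$ is an extreme point of rank $\sqrt n$ of a spectrahedron that also contains a pure state.
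\end{example}

\end{document}
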